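# The exact boundary for variable screening in multivariate additive random-effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $J$ response vectors of length $n$ depend, through subject-specific smooth functions, on $q$ out of $p$ independent covariates. We determine, with its exact constant, the smallest effect size at which all active covariates can be retained with fewer than $m$ false inclusions. Above this boundary an adaptive polynomial-time beamforming procedure succeeds with probability tending to one. Below it the worst-case failure probability of every procedure tends to one. The boundary is that of a white noise problem whose variance $\tau$ solves $\tau=\sigma^2+qR(\tau/n)$, where $R$ is Pinsker's minimax risk. Up to logarithmic factors, the result allows $q$ as large as $n^2$, and $J$ between $1$ and $\max\{q,n^{2r/(2r+1)}\}$ for smoothness $r$.

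*AMS 2020 subject classifications:* primary 62G08; secondary 62C20, 62H15

*Keywords:* Beamforming, Exact minimax constant, Multivariate additive models, Sure screening

## 1. Introduction

We study the model

$$\mathbf y_j=f_{1j}(\mathbf x_1)+\cdots+f_{pj}(\mathbf x_p)+\boldsymbol\varepsilon_j,\qquad j\in\{1,\dots,J\},\tag{1}$$

in which $J$ subjects share the covariates $\mathbf x_k\in\mathbb R^n$ and have their own random functions $f_{kj}$. These functions vanish unless $k$ belongs to an unknown set $S$ of size at most $q$. A screening rule $\hat S$ *succeeds* if $S\subseteq\hat S$ and $|\hat S\setminus S|<m$. The case $m=1$ is exact selection.

Ding et al. [6] developed a null-beamforming procedure for (1), extending the linear method of Zhang and Oftadeh [23]. Their consistency theory requires $q=O(\log n)$ and $J\gg n^2$, whereas their drug data have $n=42$ and $J=131$. It leaves open how much is gained by pooling subjects, how much the active covariates interfere with one another, and whether beamforming is optimal.

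We answer these questions for independent covariates and Sobolev components. If each active covariate has variability at least $\rho^2$, the boundary between possible and impossible screening is

$$n\sqrt J\,u(\rho)=2\tau\left\{\sqrt{\log(p/m)}+\sqrt{\log q}\right\},\qquad \tau=\sigma^2+qR(\tau/n).\tag{2}$$

Here $u$ is the value of Ermakov's extremal problem for testing one function [8], and $R$ is the value of Pinsker's problem for estimating one function [17]. Thus the interference from all other covariates is summarized by the single number $\tau$.

The closest exact results are those of Ingster and Stepanova [13] and Butucea and Stepanova [2]. They concern the white noise model, where the components do not interfere; see Kotekal and Gao [14] for detection rates. For regression with one response, Fan et al. [9] proved a sure screening property. Wahl [22] obtained sufficient conditions for selection by exhaustive search, which require $q\lesssim n^{2r/(2r+1)}$. Our result shows that the white noise constant remains correct precisely when $q=o(n^{2r/(2r+1)})$, and identifies its replacement otherwise. In linear models with many responses, recovery with $q>n$ was analysed at the level of rates by Fengler et al. [10] and, with a separate design for each response, by Ramesh et al. [18].

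Several ideas are borrowed. Effective noise equations go back to Tse and Hanly [20], and were combined with minimax risks for linear estimation in [5, 7]. Sample splitting for selection was used in [15]. Our tail bound follows the martingale method of [12], and our Gaussian comparison follows [16].

Section 2 describes the procedure. Section 3 proves that (2) is the boundary, and Section 4 evaluates it. Section 5 discusses its scope. The lemmas are in the Appendix.

For a matrix $\mathrm G$, we write $\|\mathrm G\|$ and $\|\mathrm G\|_F$ for its spectral and Frobenius norms, and $\mathrm G^\circ$ for its off-diagonal part. Put $\ell=\log p$, and write $x\prec y$ if $|x|\lesssim\ell^cy$ for a constant $c$. An event holds with overwhelming probability (w.o.p.) if its failure probability can be made smaller than any fixed power of $1/p$ by adjusting constant factors.

Condition C4 below contains a large constant $a$. The symbol $\eta$ denotes a quantity of order at most $\ell^{c'-ca}$, where $c,c'>0$ depend only on $r$. It may change from line to line, absorbing powers of $\ell$ or being replaced by a root. This happens finitely often, so we can choose $a$ to make every $\eta$ at most $\ell^{-2}$.

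## 2. Proposed methodology

Let $\phi_{2h-1}(x)=\sqrt2\cos2\pi hx$, $\phi_{2h}(x)=\sqrt2\sin2\pi hx$ and $\alpha_{2h-1}=\alpha_{2h}=h^r$. For $f=\sum_\nu\theta_\nu\phi_\nu$, put $\|f\|^2=\sum\theta_\nu^2$ and $\|f\|_r^2=\sum\alpha_\nu^2\theta_\nu^2$. Fix $r\ge2$ and $L,\sigma>0$, and let $0<\rho^2\le L/2$.

**C1:** The $x_{ik}$ are independent and uniform on $[0,1]$, and the errors are independent $N(0,\sigma^2)$. The design, the errors and the array $(f_{kj})$ are mutually independent.

**C2:** Each $f_{kj}$ integrates to zero. Almost surely, for all $k\in S$ and all $j$,

$$\beta_k:=\frac1J\sum_j\|f_{kj}\|^2\ge\rho^2,\qquad \frac1J\sum_j\|f_{kj}\|_r^2\le L,\qquad\frac1q\sum_k\|f_{kj}\|_r^2\le L,$$

and no single effect is extreme: $\|f_{kj}\|^2\le\ell^2\beta_k$ and $\|f_{kj}\|_r^2\le\ell^2L$.

**C3:** If $J>1$, the law of the array is unchanged when any one $f_{kj}$ changes sign.

For $J=1$ these conditions cover the ordinary sparse additive model with fixed functions.

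### 2.1. The effective noise level

Let $\mathcal E=\{\gamma\ge0:\sum\alpha_\nu^2\gamma_\nu\le L\}$ and

$$R(t)=\max_{\lambda\in\mathcal E}\sum_\nu\frac{t\lambda_\nu}{t+\lambda_\nu},\qquad u=u(\rho)=\min\Big\{\|\gamma\|_2:\gamma\in\mathcal E,\ \sum_\nu\gamma_\nu\ge\rho^2\Big\}.$$

The first problem is solved in [17] and [21, Section 3.2]. Let $b_\nu=(1-\kappa\alpha_\nu)_+$, where $\kappa\in(0,1)$ is determined by $t\sum\alpha_\nu b_\nu=\kappa L$. We call $b$ the Pinsker taper at $t$. The maximizer is $\lambda_\nu=tb_\nu/(1-b_\nu)$, and

$$R(t)=t\sum b_\nu=\kappa^2L+t\sum b_\nu^2,\qquad R(t)\asymp\kappa^2\asymp\min\{1,t^{2r/(2r+1)}\}.\tag{3}$$

The ratio $tR'(t)/R(t)=\sum b_\nu^2/\sum b_\nu$ is continuous in $\kappa$ and less than one, with endpoint limits $2r/(2r+1)$ and $0$. Hence $R(t)/t^{1-c_1}$ is non-increasing for some $c_1\in(0,1)$. The equation for $\tau$ in (2) therefore has a unique solution, and

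$$\sigma^2+qR(x\tau/n)\le x^{1-c_1}\tau\quad(x\ge1),\tag{4}$$

with the reverse inequality for $x\le1$. We write

$$R_0=R(\tau/n),\quad d_0=\lceil R_0^{-1/(2r)}\rceil,\quad v=n\tau/\sqrt J,\quad A=\sqrt{\log(p/m)},\quad B=\sqrt{\log q}.$$

By Lagrange multipliers, the minimizer in the second problem has the form $\gamma^*_\nu=(c-c'\alpha_\nu^2)_+$, and both constraints are active. It has $d\asymp\rho^{-1/r}$ non-zero entries, and $u\asymp\rho^2/\sqrt d$. The weights $w=\gamma^*/u$ satisfy $\|w\|_2=1$, $\|w\|_\infty\lesssim d^{-1/2}$ and $\bar w:=\sum w_\nu\le\sqrt d$. Since $\gamma^*$ is the point of least norm in a convex set, rescaling gives

$$\sum w_\nu\gamma_\nu\ge u\rho^{-2}\sum\gamma_\nu\quad\text{whenever }\gamma\in\mathcal E,\ \sum\gamma_\nu\ge\rho^2.\tag{5}$$

### 2.2. Tapered nulling and the power index

Each stage of the procedure uses $N$ rows of the data, a set $T$ of covariates already selected, and a taper $b$. On these rows let $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_J)$ and $\boldsymbol\phi_{k\nu}=\phi_\nu(\mathbf x_k)$. With $b_{k\nu}=b_\nu1\{k\in T\}$, define the filter

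$$\mathrm W=\Big\{s\mathrm I_N+\sum_{k,\nu}\frac{b_{k\nu}}{N(1-b_{k\nu})}\boldsymbol\phi_{k\nu}\boldsymbol\phi_{k\nu}^\top\Big\}^{-1},\qquad s=1-\frac1N\sum_{k,\nu}b_{k\nu}.\tag{6}$$

It attenuates the $\nu$th coefficient of a selected covariate by a factor close to $1-b_\nu$. The index of a covariate $k\notin T$ is $U_k=U(\mathrm G,\mathbf x_k)$, where

$$\mathrm G=\mathrm W\mathbf Y\mathbf Y^\top\mathrm W/J,\qquad U(\mathrm G,\mathbf x)=\sum_\nu w_\nu\{\phi_\nu(\mathbf x)^\top\mathrm G\phi_\nu(\mathbf x)-\operatorname{tr}\mathrm G\}.$$

### 2.3. The screening procedure

Fix $\epsilon\in(0,1)$, and let $\rho$ solve

$$n^2u(\rho)=2(1+\epsilon)v(A+B).\tag{7}$$

Let $b$, with parameter $\kappa$, be the Pinsker taper at $\tau_+/n$, where $\tau_+=(1+\epsilon/10)\tau$. By (3) and (4), for a constant $c>0$,

$$\frac qn\sum b_\nu\le1-c,\qquad\sigma^2+q\kappa^2L\le\tau_+\Big(1-\frac qn\sum b_\nu^2\Big).\tag{8}$$

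*Initialization:* Set $T=\emptyset$ and $\bar\beta_h=2^{-h}L$. If $q>n\ell$, let $M=0$. Otherwise let $M=O(\log n)$ be the first index with $\bar\beta_M\le\rho\sqrt{R_0}$.

*Preliminary stages:* For $h=1,\dots,M$, take $N=\lfloor n/\ell^2\rfloor$ unused rows and the taper $(1-\ell^{3r}\kappa\alpha_\nu)_+$. Add to $T$ every $k$ with $U_k\ge z_h:=N^2u\bar\beta_h/(2\rho^2)$.

*Final stage:* Take the remaining $N=n(1-o(1))$ rows and the taper $b$. Add every $k$ with $U_k\ge2v\{A+\epsilon(A+B)/2\}$, and return $\hat S=T$.

We stop early if $|T|>q$. Then $s$ is bounded away from zero in every stage. For the final stage this follows from (8). If the preliminary taper is non-zero, (8) gives $q\kappa^{-1/r}\lesssim n$, so in those stages $\sum b_{k\nu}\lesssim n\ell^{-3}=o(N)$.

## 3. Asymptotic analysis

We let $n\to\infty$, with $p,q,J,m,\rho$ depending on $n$.

**C4:** For a fixed $c_0>0$ and a sufficiently large $a=a(r)$,

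$$\ell^a\le n\le p,\quad 1\le m\le p^{1-c_0},\quad 1\le q\le\min\{p/2,\,n^2\ell^{-a}\},$$
$$J\le\ell^{-a}\max\{q,n^{2r/(2r+1)}\},\qquad\max\{J,n/q\}\ge\ell^a.$$

Let $\mathrm{err}(\hat S)$ be the supremum of the failure probability of $\hat S$ over all models satisfying C1–C3 with $|S|\le q$.

**Theorem 1.** *Assume C4 and fix $\epsilon\in(0,1)$.*

*(i) If $n\sqrt J\,u(\rho)\ge2(1+\epsilon)\tau(A+B)$, the procedure of Section 2.3 has $\mathrm{err}(\hat S)\to0$.*

*(ii) If $n\sqrt J\,u(\rho)\le2(1-\epsilon)\tau(A+B)$, then $\inf_{\hat S}\mathrm{err}(\hat S)\to1$, the infimum being over all rules, including randomized ones.*

### 3.1. Above the boundary

Call a non-negative definite matrix $\mathrm G$ *$V$-regular* if

$$\|\mathrm G^\circ\|_F\prec V,\qquad\|\mathrm G\|\prec V,\qquad\|\mathrm G\|\le\eta\sqrt d\,V,\qquad\max_i\mathrm G_{ii}\le\eta d^{-3/2}V.$$

Lemma 4 shows that the filter produces such a matrix. Lemmas 5 and 6 give the resulting tails of the index.

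**Proof of Theorem 1(i).** Lowering $\rho$ enlarges the class of models, so we may assume (7).

Let $\Omega$ and $\Omega_h$ be the $J\times J$ matrices with entries $\sum_k\langle f_{kj},f_{kj'}\rangle_r$ and $\sum_{k:\beta_k\le\bar\beta_h}\langle f_{kj},f_{kj'}\rangle$. By C3 we may attach independent random signs to the $f_{kj}$ without changing the laws of these matrices. Given the functions, the summands over $k$ are then independent and have diagonal means. Their norms are at most $JL$ and $J\bar\beta_h$, respectively. Now use C2, inequality (I3) of the Appendix, $qR_0\le\tau$, and $JR_0\le\eta\tau$ from Lemma 1. They give, w.o.p.,

$$\|\Omega\|\le qL+\eta\tau/R_0,\qquad\|\Omega_h\|\prec\tau\bar\beta_h/R_0\quad(0\le h\le M).\tag{9}$$

Condition on functions satisfying (9). The stages now use independent data. We also delete the frequencies $\nu>n^{10}$, keeping the original values $\beta_k$. This changes each entry of $\mathbf Y$ by at most $n^{-12}$, and each index by less than $n^{-2}$ w.o.p.

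We claim that after stage $h$ we have $T\subseteq S$ and $\beta_k\le\bar\beta_h$ on $S\setminus T$. This is true for $h=0$. Suppose it holds for $h-1$. By Lemma 4, with probability at least $1-\eta$, the matrix $\mathrm G$ of stage $h$ is $V$-regular with $V=v\max\{1,\bar\beta_{h-1}/R_0\}$. By (7) and Lemma 1,

$$z_h/V\gtrsim\ell^{-4}\min\{\bar\beta_h,R_0\}/\rho^2\gtrsim\ell^{-4}\sqrt{R_0}/\rho\ge1/\eta.$$

Lemma 5 with $x=3\ell$ shows that no inactive covariate is selected, except with probability $O(p^{-2})$. If $\beta_k>\bar\beta_h$, then (5) shows that the signal $\Theta_k$ of Lemma 6 is at least $2z_h$. That lemma, with $x=3\ell$, shows that all such $k$ are selected, with the same exceptional probability. The claim therefore holds through stage $M$ with probability tending to one.

In the final stage, Lemma 4 shows that $\mathrm G$ is $v$-regular and $\|\mathrm G^\circ\|_F\le(1+\epsilon/9)v$, with probability tending to one. For $0\le y\le A+B$,

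$$(1+\epsilon/9)\{y+\epsilon(A+B)/4\}\le y+0.39\,\epsilon(A+B).$$

Apply Lemma 5 with $\sqrt x=A+\epsilon(A+B)/4$. Since $A^2\ge c_0\ell$, each inactive covariate is selected with probability at most $(m/p)p^{-c}$ for some $c>0$. By Markov's inequality, fewer than $m$ are selected with probability tending to one.

For $k\in S\setminus T$, we have $\Theta_k\ge N^2u=2(1+\epsilon-o(1))v(A+B)$. Lemma 6 with $\sqrt x=B+\epsilon(A+B)/4$ gives $U_k\ge2v\{A+0.6\,\epsilon(A+B)\}$, except with probability $q^{-1}p^{-c}$. A union bound completes the proof. □

### 3.2. Below the boundary

The least favourable model has two kinds of active covariates. Most are as hard as possible to estimate, and the rest are as hard as possible to detect.

**Proof of Theorem 1(ii).** Increase $\rho$ until the assumed inequality becomes an equality or $\rho^2=L/2$. This shrinks the class of models and makes Lemma 1 applicable. Fix $\delta>0$ sufficiently small in terms of $\epsilon$ and the model constants.

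*Step 1: the prior.* Let $\gamma'$ spread the mass $3\rho^2/2$ evenly over $\nu\le2\lfloor(L/2\rho^2)^{1/(2r)}\rfloor$, and put $\gamma=(1-\delta)\gamma^*+\delta\gamma'$. Then

$$\sum\alpha_\nu^2\gamma_\nu\le(1-\delta/4)L,\quad\sum\gamma_\nu\ge(1+\delta/2)\rho^2,\quad\|\gamma\|_2\le(1+O(\delta))u,\quad\|\gamma\|_\infty\lesssim\rho^2/d.\tag{10}$$

Put $\tau_-=(1-\epsilon/4)\tau$, and let $\lambda$ be the maximizer defining $R(\tau_-/n)$. Let $D_+=2\lceil\ell^3d_0\rceil$ and $\lambda_+=\delta L/(D_+\alpha_{D_+}^2)$.

Set $q_1=\lceil q/\ell\rceil$. Fix a set $S_0$ of size $q-q_1$, draw $S_1$ uniformly among the $q_1$-subsets of its complement, and let $S=S_0\cup S_1$. Give the $f_{kj}$ independent centred Gaussian coefficients. Their variances are $\gamma_\nu$ on $S_1$, and $(1-2\delta)\lambda_\nu+\lambda_+1\{\nu\le D_+\}$ on $S_0$.

We check that C2 holds w.o.p., using Bernstein's inequality for weighted chi-square sums.

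- The two smoothness averages have means at most $(1-\delta/4)L$. Their weights are $O(1/(Jd_0))$ and $O(1/(qd_0))$, which are at most $\eta$.
- On $S_1$, the bound $\beta_k\ge\rho^2$ follows from (10).
- On $S_0$, lower the variances to $(1-2\delta)(\tau_-/n)b_\nu$, where $b$ is the taper at $\tau_-/n$. These are $O(R_0/d_0)$ and sum to $(1-2\delta)R(\tau_-/n)$, which is at least $3\rho^2/2$ by Lemma 1. Hence $\beta_k\ge\rho^2$ there too.
- Each of $\|f_{kj}\|^2$ and $\|f_{kj}\|_r^2$ is $O(\ell)$ times its mean. The bound $\|f_{kj}\|^2\le\ell^2\beta_k$ is automatic if $J\le\ell^2$, and otherwise follows from $\beta_k\ge E\beta_k/2$.

Conditioning on C2 preserves C3. It therefore suffices to show that every rule fails under the unconditioned prior with probability tending to one.

*Step 2: the effective noise.* The variances $\lambda_+$ contribute $\mathrm C_+=\lambda_+\sum_{k\in S_0}\Phi_k\Phi_k^\top$ to the conditional covariance of $\mathbf y_j$, where $\Phi_k=(\boldsymbol\phi_{k\nu})_{\nu\le D_+}$.

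If $qR_0\le\sigma^2$, put $s_+=0$. Otherwise $qR_0\ge\tau/2$, so $qd_0\gtrsim n$ by (3), and we put $s_+=qD_+\lambda_+/8$. In this case $\mathrm C_+\ge s_+\mathrm I$ w.o.p. Indeed, $E\Phi_k\Phi_k^\top=D_+\mathrm I$, and Lemma 2 gives $\|\Phi_k\|^2\le2n$ w.o.p. We may therefore apply (I3) to the truncated summands, using $qD_+\gtrsim\ell^3n$.

Replace $\mathrm C_+$ by $s_+\mathrm I$. This can only help the statistician, who can add independent noise with the known covariance $\mathrm C_+-s_+\mathrm I$. The white noise variance is now $\sigma_+^2=\sigma^2+s_+$, and $\tau\prec\sigma_+^2\le2\tau$.

Let $\lambda_{k\nu}$ be the remaining coefficient variances, and let $\mathrm C$ be the covariance of $\mathbf y_j$ given the design and $S$. Let $\tau_*$ solve $\tau_*=\Psi(\tau_*)$, where

$$\Psi(x)=\sigma_+^2+\sum_{k,\nu}\frac{x\lambda_{k\nu}}{x+n\lambda_{k\nu}}.$$

By (4) and $q_1R_0=o(\tau)$,

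$$\Psi(\tau_-)\ge(1-2\delta)(1-\epsilon/4)^{-c_1}\tau_--o(\tau)\ge\tau_-.$$

Also $\Psi(x)\le2\tau+qR(x/n)$, and $\Psi(x)/x$ is decreasing. Hence $\tau_-\le\tau_*\lesssim\tau$. The matrix $\tau_*\mathrm C^{-1}$ has the form (6), with $b_{k\nu}=n\lambda_{k\nu}/(\tau_*+n\lambda_{k\nu})$ and $s=\sigma_+^2/\tau_*$. Thus Lemma 3 applies with $D\asymp d$. By (10),

$$\mu:=\frac{n\sqrt J\,\|\gamma\|_2}{\sqrt2\,\tau_*}\le(1-\epsilon/2)\sqrt2\,(A+B).\tag{11}$$

*Step 3: a counting inequality.* Let $P_S$ be the law of the data for a given $S$, and $\mathcal A_S$ the event of success. Put

$$\Xi=\frac1{q_1}\sum_{k\in S_1}\frac{dP_{S\setminus\{k\}}}{dP_S}.$$

For a fixed set $S'$ and any value of $\hat S$, at most $m$ indices $k\notin S'$ make $\mathcal A_{S'\cup\{k\}}$ occur. Hence

$$\sum_{S_1}\sum_{k\in S_1}P_{S\setminus\{k\}}(\mathcal A_S)\le m\binom{p-q+q_1}{q_1-1}.$$

Dividing by $q_1\binom{p-q+q_1}{q_1}$ gives

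$$E[\Xi\,1_{\mathcal A_S}]\le m/(p-q+1)\le2m/p.\tag{12}$$

It remains to prove that $\Xi p/m\to\infty$ in probability.

*Step 4: comparison with independent variables.* Fix $S$ and a design satisfying the conclusions of Lemma 3. For $k\in S_1$, set

$$\mathrm K_k=\mathrm C^{-1/2}\Big(\sum_\nu\gamma_\nu\boldsymbol\phi_{k\nu}\boldsymbol\phi_{k\nu}^\top\Big)\mathrm C^{-1/2},\qquad\mathrm M_k=(\mathrm I-\mathrm K_k)^{-1}-\mathrm I.$$

Here $b_{k\nu}\le n\gamma_\nu/\tau_*\prec(Jd)^{-1/2}\le\eta$. Since $d^3\le\eta n$, Lemma 3 shows that the non-zero eigenvalues of $\mathrm K_k$, and hence of $\mathrm M_k$, are $(1+O(\eta))n\gamma_\nu/\tau_*$. Consequently $\frac J2\operatorname{tr}\mathrm M_k^2=\mu^2+O(\eta)$. For $k\ne l$, the same lemma gives

$$0\le J\operatorname{tr}(\mathrm M_k\mathrm M_l)\le4J\operatorname{tr}(\mathrm K_k\mathrm K_l)\prec J\rho^4nd/\tau^2\prec d^2/n\le\eta.$$

The vectors $\boldsymbol\xi_j=\mathrm C^{-1/2}\mathbf y_j$ are independent standard Gaussian. Using $\log(1+x)\ge x-x^2/2$, we get

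$$\log\frac{dP_{S\setminus\{k\}}}{dP_S}\ge Q_k-\frac{\mu^2}2-\eta,\qquad Q_k=-\frac12\sum_j(\boldsymbol\xi_j^\top\mathrm M_k\boldsymbol\xi_j-\operatorname{tr}\mathrm M_k).$$

Put $\Gamma_{kl}=\frac12\sum_j\boldsymbol\xi_j^\top\mathrm M_k\mathrm M_l\boldsymbol\xi_j$. Its fluctuations are sub-exponential on the scale $\sqrt J\|\mathrm M_k\mathrm M_l\|_F\le\eta$. Hence $E\max_{k,l}|\Gamma_{kl}-\mu^21\{k=l\}|\le\eta$.

Let $F(x)=\log(q_1^{-1}\sum_ke^{x_k})-\mu^2/2$, and let $Z$ be an independent standard Gaussian vector. Gaussian integration by parts gives

$$\frac d{dt}EF(\sqrt t\,Q+\sqrt{1-t}\,\mu Z)=\frac12\sum_{k,l}E\big[(\Gamma_{kl}-\mu^21\{k=l\})\,\partial_{kl}F\big].$$

As $\sum_{k,l}|\partial_{kl}F|\le2$, we obtain $|EF(Q)-EF(\mu Z)|\le\eta$. The Gaussian Poincaré inequality gives $\operatorname{var}F(Q)\le2E\max_k\Gamma_{kk}=O(\ell)$ and $\operatorname{var}F(\mu Z)\le\mu^2=O(\ell)$.

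*Step 5: the independent case.* Define $y_0$ by $q_1P(Z_1\ge y_0)=1/2$, so that $y_0=\sqrt2B+o(\sqrt\ell)$. Let $y=\min\{\mu,y_0\}$. The number of $Z_k\ge y$ is binomial with mean at least $1/2$. By the Paley–Zygmund inequality, it reaches half its mean with probability at least $1/12$. On that event,

$$F(\mu Z)\ge\log\{P(Z_1\ge y)/2\}+\mu y-\mu^2/2=-(\mu-y)^2/2-O(\log\ell).$$

By (11), $\mu-y\le(1-\epsilon/3)\sqrt2A$ for large $n$. The variance bounds transfer this estimate to $EF(\mu Z)$ and then to $F(Q)$. Thus

$$\log\Xi\ge-(1-\epsilon/3)^2\log(p/m)-O_P(\sqrt\ell).$$

Since $\log(p/m)\ge c_0\ell$, we have $\Xi p/m\to\infty$ in probability. By (12), $P(\mathcal A_S)\to0$. □

### 3.3. With unknown parameters

**Theorem 2.** *There is a randomized polynomial-time rule, with inputs $m$ and $\epsilon$ only, for which the conclusion of Theorem 1(i) holds. It needs no knowledge of $r,L,\sigma,q$ or $\rho$.*

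**Proof.** Form a grid with $r'\in[2,\ell]$ in steps of $\ell^{-2}$, with $L',\sigma'\in[1/\ell,\ell]$ in steps of $1/\ell$, and with $q'=\lceil(1+1/\ell)^i\rceil\le p$. At each of these $\ell^{O(1)}$ points, run the procedure with $\epsilon/2$, omitting points at which it is undefined. Return the union of the results.

Add the following safeguard, in the spirit of conditional randomization [3]. At each stage let $\pi$ be the probability, given $\mathrm G$, that an independent uniform covariate passes the threshold. Estimate $\pi$ from $p^3$ simulated covariates. Select nothing if the estimate exceeds $\pi_0=(m/p)e^{-\sqrt\ell}$.

By the Chernoff bound, w.o.p. every stage that selects has $\pi\le2\pi_0$. An inactive covariate outside $T$ is independent of $\mathrm G$, whatever the grid point. The expected total number of false inclusions is therefore at most $\ell^{O(1)}me^{-\sqrt\ell}+o(1)=o(m)$.

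Now take the nearest grid point with $r'\le r$, $L'\ge L$, $\sigma'\ge\sigma$ and $q'\ge q$. The extremal sequences are supported on $\nu\le n$, where replacing $r$ by $r'$ changes $\alpha_\nu$ by a factor $1+o(1)$. By (4) and the mixing argument in (10), $\tau$ and $u(\rho)$ also change by factors $1+o(1)$.

The proof of Theorem 1(i) has locally uniform constants and uses $\sigma$ only as an upper bound, so it applies at this point. It gives $\pi\le(m/p)p^{-c}$ at every stage. With probability tending to one, the safeguard is not triggered and this run retains all of $S$. □

## 4. Explicit boundaries

Replacing the sums in Section 2.1 by integrals gives, as $t\to0$ and $\rho\to0$,

$$R(t)\sim\{(2r+1)L\}^{\frac1{2r+1}}\Big(\frac{2rt}{r+1}\Big)^{\frac{2r}{2r+1}},\qquad u(\rho)^2\sim\frac{2r+1}{4r+1}\,\rho^4\Big\{\frac{\rho^2}{(4r+1)L}\Big\}^{\frac1{2r}}.$$

Together with $R(\infty)=L$, this yields three regimes. Equation (2) also describes the transitions between them.

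| Number of active covariates | Effective noise |
|---|---|
| $q=o(n^{2r/(2r+1)})$ | $\tau\sim\sigma^2$ |
| $n^{2r/(2r+1)}\ll q\ll n$ | $\tau\sim(2r+1)Lq\left\{\dfrac{2rq}{(r+1)n}\right\}^{2r}$ |
| $q\gg n$ | $\tau\sim Lq$ |

For example, fix $\rho$, and let $q\asymp n^\xi$ with $1<\xi<2$, $p\ge2q$ and $\log p=n^{o(1)}$. There are then more unknown functions than observations per subject. Exact selection passes from impossible to feasible in polynomial time at

$$J^*=\frac{4L^2}{u(\rho)^2}\,\frac{q^2}{n^2}\left(\sqrt{\log p}+\sqrt{\log q}\right)^2.$$

The taper matters. Pinsker's theorem also gives $R(t)=\min_b\{L\sup_\nu(1-b_\nu)^2/\alpha_\nu^2+t\sum b_\nu^2\}$, and so

$$\tau=\min_{b:\,q\sum b_\nu^2<n}\frac{\sigma^2+qL\sup_\nu(1-b_\nu)^2/\alpha_\nu^2}{1-(q/n)\sum b_\nu^2}.$$

Exact nulls, as used in [6], correspond to $b_\nu\in\{0,1\}$. In the middle regime this restriction multiplies the minimum asymptotically by $\{(2r+1)(r+1)/(2r^2)\}^{2r}$, which is about $12.4$ for $r=2$.

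## 5. Discussion and conclusion

Under C1–C4, sequential beamforming with Pinsker's taper is asymptotically minimax for both sure screening and exact selection. Neither polynomial running time nor adaptation changes the constant. Pooling subjects contributes the factor $\sqrt J$, and interference replaces $\sigma^2$ by $\tau$.

The exact constant is proved for independent uniform covariates, periodic components and no fixed-effects vector. It does not cover correlated covariates or values of $J$ above the range in C4, which include the regime $J\gg n^2$ of [6]. It also omits the window where $J$ and $n/q$ are both at most polylogarithmic. Condition C3 enters the upper bound only through (9), so it can be replaced by any dependence across subjects that preserves those inequalities.

## Appendix A

Besides the inequalities of Hoeffding and Bernstein, we use the following.

**(I1)** [11] If a martingale starts at zero and has increments at most $b$, the probability that it exceeds $\sqrt{2Vx}+2bx/3$ while its predictable variation is at most $V$ is at most $e^{-x}$.

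**(I2)** [1] Let $Z$ be the norm of a sum of independent centred vectors, each of norm at most $b$. Suppose the sum has variance at most $\varsigma^2$ in every direction. Then $Z\le EZ+\sqrt{2x(\varsigma^2+2bEZ)}+bx/3$ with probability at least $1-e^{-x}$.

**(I3)** [19] Let $\mathrm Z$ be a sum of independent non-negative definite $k\times k$ matrices of norm at most $b$. Then $\|\mathrm Z-E\mathrm Z\|\le\sqrt{2bx\|E\mathrm Z\|}+2bx/3$ with probability at least $1-2ke^{-x}$.

**(I4)** [4] For independent $X_i$ with independent copies $X_i'$, and a universal constant $C$,

$$P\Big(\Big|\sum_{i\ne i'}h_{ii'}(X_i,X_{i'})\Big|\ge t\Big)\le C\,P\Big(C\Big|\sum_{i\ne i'}h_{ii'}(X_i,X'_{i'})\Big|\ge t\Big).$$

**Lemma 1.** *Assume C4. Suppose that $n^2u\asymp v\sqrt\ell$, or that $\rho^2=L/2$ and $n^2u\lesssim v\sqrt\ell$. Then*

$$JR_0\le\eta\tau,\qquad d_0\lesssim d\lesssim n^{14/45},\qquad Jd^3\le\eta n^2,\qquad\min\{J,q\}\,d_0\ge1/\eta.$$

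*If $q\le n\ell$, then $\rho^2\le\eta R_0$ and $Jd_0\le\eta n$. If $q>n\ell$, then $R_0\to L$ and $\tau\sim qL$.*

**Proof.** Put $t=\tau/n$. From (3) and $\tau\ge\max\{\sigma^2,qR_0\}$, we have $R_0\gtrsim n^{-2r/(2r+1)}$ and $\tau/R_0\gtrsim\max\{q,n^{2r/(2r+1)}\}$. This proves the first claim. Since $R(t)/t\le n/q$, we have $\tau\asymp q$ when $q\ge n$, and $t\to\infty$ when $q>n\ell$. This proves the last claim.

As $u^2\asymp d^{-(4r+1)}$, we have $d\lesssim1+(Jn^2/\tau^2)^{1/(4r+1)}$. Also $J/\tau^2\lesssim1/R_0$, so $d\lesssim n^{14/45}$ for $r\ge2$. If $q\le n$, then $Jd^3\lesssim n^{29/15}$. If $q>n$, then $d^3\lesssim n^2/q$ and $J\le q\ell^{-a}$. In both cases $Jd^3\le\eta n^2$.

If $q\le n\max\{\ell^{-a},n^{-1/2}\}$, then $t\le\eta$ and $d_0\ge1/\eta$. Otherwise $J\ge\ell^a$ and $q\ge\sqrt n$. Hence $\min\{J,q\}d_0\ge1/\eta$.

Finally, if $q\le n\ell$, then $t\lesssim\ell$, so $td_0\prec R_0$. This gives $Jd_0\le\eta n$. It also gives $d^{-(4r+1)}\prec t^2/J\prec d_0^{-(4r+2)}/J$, so $d_0\le\eta d$ and $\rho^2\le\eta R_0$. For $q>n\ell$, $d_0$ is bounded. □

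**Lemma 2.** *Let $\mathbf x$ consist of $N\le n$ i.i.d. points. Let $f,g$ be centred functions with $\|g\|_\infty\le\sqrt2$, and let $\mathrm M$ be a fixed matrix with $\|\mathrm M\|\prec1$. Then, w.o.p.,*

$$\|f(\mathbf x)\|_2+\big|g(\mathbf x)^\top\mathrm Mf(\mathbf x)-\langle f,g\rangle\operatorname{tr}\mathrm M\big|\prec\sqrt n\,\|f\|+\|f\|_\infty.$$

**Proof.** Bernstein's inequality handles $\|f(\mathbf x)\|_2$ and the diagonal of $\mathrm M$. By (I4), the remaining part can be replaced by $g(\mathbf x')^\top\mathrm M^\circ f(\mathbf x)$. Given $\mathbf x$, Hoeffding's inequality shows that this is $\prec\|f(\mathbf x)\|_2$. □

**Lemma 3.** *Let $n\prec N\le n$ and $1\le D^3\le\eta n$. Define $\mathrm W$ by (6), with fixed $b_{k\nu}\in[0,1)$ that vanish for $\nu>D$, and suppose $0<1/s\prec1$. For $\iota=(k,\nu)$ with $\nu\le n^{10}$, put $\boldsymbol\psi_\iota=\mathrm W\boldsymbol\phi_\iota/(1-b_\iota)$. Write $\omega_i=\operatorname{tr}\mathrm W^i$. Then, w.o.p., up to factors $1+O(\eta)$,*

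$$\omega_1=N,\qquad\omega_2=\frac N{1-\sum b_\iota^2/N},\qquad\boldsymbol\phi_\iota^\top\boldsymbol\psi_\iota=N,\qquad\|\boldsymbol\psi_\iota\|_2^2=\omega_2.$$

*Moreover $\|\boldsymbol\psi_\iota\|_\infty\prec1$, and $|\boldsymbol\phi_\iota^\top\boldsymbol\psi_{\iota'}|+|\boldsymbol\psi_\iota^\top\boldsymbol\psi_{\iota'}|\prec\sqrt{nD}$ for $\iota\ne\iota'$.*

**Proof.** Put $\lambda_\iota=b_\iota/\{N(1-b_\iota)\}$. For a set $I$ of one or two covariates, let $\mathrm W_I$ be the inverse in (6) with their terms omitted and $s$ unchanged. It is independent of these covariates, has norm at most $1/s$, and differs from $\mathrm W$ by a matrix of rank at most $2D$. Lemma 2 and Hoeffding's inequality give, for indices belonging to $I$ and $i=1,2$,

$$|\boldsymbol\phi_\iota^\top\mathrm W_I^i\boldsymbol\phi_{\iota'}-\omega_i1\{\iota=\iota'\}|\prec\sqrt n,\qquad\|\mathrm W_I\boldsymbol\phi_\iota\|_\infty\prec1.\tag{13}$$

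Write the omitted terms as $\Phi\Lambda\Phi^\top$, with $\Lambda$ positive and diagonal, and put $\mathrm H=\Phi^\top\mathrm W_I\Phi$. By (13), $\|\mathrm H-\omega_1\mathrm I\|\le\Delta$ with $\Delta\prec D\sqrt n$.

Let $\chi(x)=x/(1+x)$ and $F(x)=sx+\sum\chi(\lambda_\iota x)$. This function is increasing and $F(N)=N$. The Woodbury identity gives $\operatorname{tr}(\mathrm W\Phi\Lambda\Phi^\top)=\operatorname{tr}\chi(\Lambda^{1/2}\mathrm H\Lambda^{1/2})$. Summing over single covariates in $N=\operatorname{tr}(\mathrm W\mathrm W^{-1})$ yields

$$F((\omega_1-\Delta)_+)\le N\le F(\omega_1+\Delta).$$

Hence $|\omega_1-N|\le\Delta\le\eta N$.

Let $e_\iota$ be the coordinate vector of $\boldsymbol\phi_\iota$ among the columns of $\Phi$, or zero if it is not a column. The Woodbury identity also gives

$$\mathrm W\boldsymbol\phi_\iota=\frac{\mathrm W_I(\boldsymbol\phi_\iota-\Phi\delta_\iota)}{1+\omega_1\lambda_\iota},\qquad\delta_\iota=(\Lambda^{-1}+\mathrm H)^{-1}(\Phi^\top\mathrm W_I\boldsymbol\phi_\iota-\omega_1e_\iota).$$

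By (13), $\|\delta_\iota\|_2\prec\sqrt{D/n}$. Thus $\mathrm W_I\Phi\delta_\iota$ has Euclidean norm $\prec\sqrt D$ and maximum norm $\prec1$. Also $(1+\omega_1\lambda_\iota)^{-1}=(1-b_\iota)(1+O(\eta))$. The assertions about $\boldsymbol\psi_\iota$ now follow from (13) and $\omega_2\ge\omega_1^2/N$. Finally,

$$\omega_1=s\omega_2+\sum\lambda_\iota\|\mathrm W\boldsymbol\phi_\iota\|_2^2=(1+O(\eta))\,\omega_2\Big\{s+\frac1N\sum b_\iota(1-b_\iota)\Big\},$$

which determines $\omega_2$. □

**Lemma 4.** *Fix functions as in the proof of Theorem 1(i). Consider stage $h+1$, where stage $M+1$ is the final one. Suppose $T\subseteq S$ and $\beta_k\le\bar\beta_h$ on $S\setminus T$, and put $\vartheta=\max\{1,\bar\beta_h/R_0\}$. With probability at least $1-\eta$, $\mathrm G$ is $\vartheta v$-regular and $\omega_1=N(1+O(\eta))$. In the final stage, $\vartheta\lesssim1$ and, with the same probability, $\|\mathrm G^\circ\|_F\le(1+\epsilon/9)v$.*

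**Proof.** *Case $q>n\ell$.* Here $\mathrm W=\mathrm I$ and $J\ge\ell^a$. By (9), the rows $Y_i$ of $\mathbf Y$ are i.i.d. with covariance at most $(1+o(1))\tau\mathrm I_J$. Since $\|f\|_\infty\lesssim\|f\|_r$, Hoeffding's lemma shows that $z^\top Y_i$ is sub-Gaussian with variance proxy $O(\sigma^2\|z\|_2^2+z^\top\Omega z)=O(\tau\|z\|_2^2)$.

Hence, w.o.p., $\mathrm G_{ii}\prec\tau$, and a net argument gives $\|\mathrm G\|\prec(n+J)\tau/J\le\eta v$. The U-statistic $\|\mathrm G^\circ\|_F^2=J^{-2}\sum_{i\ne i'}(Y_i^\top Y_{i'})^2$ has mean at most $(1+o(1))v^2$. Its variance is $O(v^4/n)$, because $E(Y_1^\top Y_2)^4\lesssim J^2\tau^4$. Chebyshev's inequality and $Jd^3\le\eta n^2$ finish this case.

*Case $q\le n\ell$.* Translating a covariate modulo one changes neither the law of the design nor $\mathrm W$, because the taper is constant on each sine–cosine pair. We may therefore replace $f_{kj}$ by $f_{kj}(\cdot+\zeta_k)$, with independent uniform shifts $\zeta_k$, without changing the law of $(\mathrm W,\mathrm G)$.

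Condition on a design satisfying Lemma 3 with $D\asymp d_0$. Then

$$\mathrm E:=\mathrm W\mathbf Y=\mathrm Z_0+\sum_{k\in S}\mathrm Z_k,$$

where $\mathrm Z_0$ is the filtered noise and $\mathrm Z_k$ is the filtered effect of covariate $k$. These matrices are independent and centred. The Fourier coefficients of each shifted function are uncorrelated.

For $f=\sum\theta_\nu\phi_\nu$, put $g_\nu=(1-b_{k\nu})\theta_\nu$, so that $\mathrm Wf(\mathbf x_k)=\sum g_\nu\boldsymbol\psi_{k\nu}$. Splitting the sum at $d_0$ gives

$$\|g\|_1^2\lesssim d_0(\|g\|_2^2+R_0\|f\|_r^2).\tag{14}$$

By Lemma 3 and $d_0^3\le\eta n$,

$$\|\mathrm Wf(\mathbf x_k)\|_2^2\le(1+\eta)\omega_2\|g\|_2^2+\eta nR_0\|f\|_r^2.$$

For $k\notin T$ we have $\|g\|_2=\|f\|$. For $k\in T$ we have $\|g\|_2\le\tilde\kappa\|f\|_r$, where $\tilde\kappa\in\{\kappa,\ell^{3r}\kappa\}$ is the parameter of the current taper, and $\tilde\kappa^2\prec R_0$.

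Put $\mathrm P=\sigma^2\omega_2\mathrm I_J+\sum_{k\in S}\mathrm Z_k^\top\mathrm Z_k$. Apply the last display to $f=\sum_jz_jf_{kj}$ for unit vectors $z$, and use (9). This gives

$$\|\mathrm P\|\le(1+\eta)\omega_2\{\sigma^2+\tilde\kappa^2\|\Omega\|+\|\Omega_h\|\}+\eta n\tau\prec n\tau\vartheta.$$

In the final stage $\vartheta=1$ and $\|\Omega_M\|\le\eta\tau$. There, (8) and the formula for $\omega_2$ give $\|\mathrm P\|\le(1+o(1))n\tau_+$.

Next let $\mathrm Q=\mathrm E^\top\mathrm E-\mathrm P$ and $\Sigma_k=E\mathrm Z_k\mathrm Z_k^\top$. By independence,

$$E\|\mathrm Q\|_F^2\lesssim J^2\operatorname{tr}\mathrm W^4+\sum_{k\ne l}\operatorname{tr}(\Sigma_k\Sigma_l),$$

where $k,l\in S\cup\{0\}$. We have $\|\Sigma_0\|\lesssim J$. For $k\in S$, $\Sigma_k$ is a non-negative combination of the $\boldsymbol\psi_{k\nu}\boldsymbol\psi_{k\nu}^\top$ with total weight $\prec JR_0\vartheta$. Lemmas 1 and 3 therefore give

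$$E\|\mathrm Q\|_F^2\prec nd_0J^2\tau^2\vartheta^2\le\eta Jn^2\tau^2\vartheta^2.$$

By Markov's inequality, with probability at least $1-\eta$,

$$\|\mathrm G\|_F\le\|\mathrm P\|/\sqrt J+\eta\vartheta v,\qquad\|\mathrm G\|\le\|\mathrm P\|/J+\eta\vartheta v.$$

As $Jd\ge1/\eta$, these are the required norm bounds.

Finally, by C2, (14) and Lemma 3, each entry of $\mathrm Z_k$, $k\in S$, has variance $\prec R_0\vartheta$ and square $\prec d_0R_0\vartheta\lesssim\vartheta$. Bernstein's inequality gives $\mathrm E_{ij}^2\prec\tau\vartheta$ w.o.p. The bound on $\mathrm G_{ii}$ follows from $Jd^3\le\eta n^2$. □

**Lemma 5.** *Let $\mathrm G$ be fixed and $V$-regular, and let $\mathbf x$ have independent uniform entries. For $0\le x\le9\ell$ and either sign,*

$$P\big(\pm U(\mathrm G,\mathbf x)>2\sqrt x\,\|\mathrm G^\circ\|_F+\eta V\big)\le e^{-x}+p^{-9}.$$

**Proof.** Since $\sum w_\nu\phi_\nu^2\equiv\bar w$, the diagonal of $\mathrm G$ cancels. Thus $U/2$ is the martingale

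$$\sum_i\sum_\nu w_\nu\phi_\nu(x_i)z_{i\nu},\qquad z_{i\nu}=\sum_{i'<i}\mathrm G_{ii'}\phi_\nu(x_{i'}).$$

The largest row norm $g$ of $\mathrm G$ satisfies $g^2\le\|\mathrm G\|\max_i\mathrm G_{ii}\le\eta V^2/d$. Hoeffding's inequality gives $|z_{i\nu}|\prec g$ w.o.p. After predictable truncation, the increments are therefore at most $\eta V$.

The predictable variation is the squared Euclidean norm of the array $(w_\nu z_{i\nu})$, and its mean is $\|\mathrm G^\circ\|_F^2/2$. This array is a sum over $i'$ of independent centred vectors of norm at most $\sqrt2g$. Its variance in any direction is at most $\|w\|_\infty^2\|\mathrm G_<\|^2$, where $\mathrm G_<$ is the strictly lower triangular part of $\mathrm G$.

A dyadic decomposition into off-diagonal blocks gives $\|\mathrm G_<\|\le\lceil\log_2N\rceil\|\mathrm G\|$, so this variance is at most $\eta V^2$. By (I2), the predictable variation is at most $(\|\mathrm G^\circ\|_F/\sqrt2+\eta V)^2$ w.o.p. Now apply (I1). □

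**Lemma 6.** *In any stage, let $k\in S\setminus T$, write $f_{kj}=\sum_\nu\theta_{j\nu}\phi_\nu$, and put $\Theta_k=N^2J^{-1}\sum_{j,\nu}w_\nu\theta_{j\nu}^2$. Let $\mathcal G$ be the event that $\mathrm G$ is $V$-regular, $\|\mathrm G^\circ\|_F\le V_1$ and $\omega_1=N(1+O(\eta))$. For $0\le x\le9\ell$,*

$$P\big(\mathcal G,\ U_k<(1-\eta)\Theta_k-2\sqrt x\,V_1-\eta V\big)\le e^{-x}+2p^{-9}.$$

**Proof.** By (5), $n^2\beta_k/\sqrt d\prec\Theta_k$. Splitting Fourier series at $d$ gives $J^{-1}\sum_j\|f_{kj}\|_\infty^2\lesssim d\beta_k$.

Write $\mathrm W\mathbf Y=\mathrm E_0+\mathrm Z$, where $\mathrm Z$ has columns $\mathrm Wf_{kj}(\mathbf x_k)$, and put $\mathrm G_0=\mathrm E_0\mathrm E_0^\top/J$. Both $\mathrm W$ and $\mathrm E_0$ are independent of $\mathbf x_k$. By Lemma 2 and $d^2\le\eta n$, w.o.p.,

$$\zeta:=\|\mathrm Z\|_F^2/J\prec n\beta_k\le\eta d^{-3/2}\Theta_k.$$

Also $\|\mathrm G-\mathrm G_0\|_F\le2\sqrt{\|\mathrm G\|\zeta}+\zeta$ and $(\mathrm G_0)_{ii}\le2\mathrm G_{ii}+2\zeta$.

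Put $V'=V+\Theta_k$. Apart from a negligible event, $\mathcal G$ implies that $\mathrm G_0$ is $V'$-regular, $\|\mathrm G_0^\circ\|_F\le V_1+\eta V'$ and $\omega_1=N(1+O(\eta))$. These three properties do not involve $\mathbf x_k$. Condition on values of $(\mathrm W,\mathrm E_0)$ that have them.

Write $\boldsymbol\phi_{k\nu}^\top\mathrm Wf_{kj}(\mathbf x_k)=\omega_1\theta_{j\nu}+\Delta_{j\nu}$, and let $\mathbf e_j$ be the columns of $\mathrm E_0$. Then

$$U_k-U(\mathrm G_0,\mathbf x_k)=\frac1J\sum_{j,\nu}w_\nu\big\{(\omega_1\theta_{j\nu}+\Delta_{j\nu})^2+2(\omega_1\theta_{j\nu}+\Delta_{j\nu})\boldsymbol\phi_{k\nu}^\top\mathbf e_j\big\}-\bar w\Big\{\zeta+\frac2J\operatorname{tr}(\mathrm E_0^\top\mathrm Z)\Big\}.$$

The following estimates hold w.o.p.

By Lemma 2, $J^{-1}\sum w_\nu\Delta_{j\nu}^2\prec\sqrt d\,n\beta_k\le\eta\Theta_k$. The squares therefore contribute $(1+O(\eta))\Theta_k$. Also $\bar w\zeta\le\eta\Theta_k$.

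Hoeffding's inequality gives $|\boldsymbol\phi_{k\nu}^\top\mathbf e_j|\prec\|\mathbf e_j\|_2$. By the Cauchy–Schwarz inequality, the cross term containing $\Delta_{j\nu}$ and the trace term are both

$$\prec(dn\beta_k\operatorname{tr}\mathrm G_0)^{1/2}\le\eta(V'\Theta_k)^{1/2}.$$

The remaining term is $2\omega_1J^{-1}\sum_i\sum_{j,\nu}(\mathrm E_0)_{ij}w_\nu\theta_{j\nu}\phi_\nu(x_{ik})$, a sum over $i$ of independent centred variables. Its variance is $O(\|\mathrm G_0\|\,\|w\|_\infty\Theta_k)$, and the square of its $i$th summand is $O(\bar w(\mathrm G_0)_{ii}\Theta_k)$. Both are at most $\eta V'\Theta_k$, so Bernstein's inequality bounds the term by $\eta V'$.

Thus $|U_k-U(\mathrm G_0,\mathbf x_k)-\Theta_k|\le\eta V'$. Applying Lemma 5 to $\mathrm G_0$ finishes the proof. □
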